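# Tight Approximation Thresholds for Submodular Programs with Low Rank Cooperative Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer and Bilmes showed that a sum of constantly many concave over modular functions can be minimized to within $1+\epsilon$ under any constraint that admits linear minimization. We determine how much of this guarantee survives for an arbitrary submodular cost of rank $k$, that is, one that is a nondecreasing function of $k$ given modular functions. For every fixed $k\ge2$, the approximation threshold is exactly
$$\gamma_k=\frac{1}{1-(1-1/k)^k}.$$
We give a polynomial time $(\gamma_k+\epsilon)$-approximation. Any factor below $\gamma_k$ is NP-hard, and needs superpolynomially many calls to a linear oracle. Under the Small-Set Expansion Hypothesis, the same threshold holds for cooperative cuts. The lower bounds follow from a more general theorem, which finds the threshold of each individual low rank objective satisfying mild regularity conditions. Under the same hypothesis, such an objective has an approximation scheme over $s$–$t$ cuts if and only if it is quasi-concave.

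## 1 Introduction

Submodular costs describe situations in which an item becomes cheaper once other items have been chosen. Let $V$ be a ground set of size $n$, and write $f(e|S)=f(S\cup e)-f(S)$. A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(e|S)\ge f(e|T)$ whenever $S\subseteq T$ and $e\notin T$. It is *monotone* if all these gains are nonnegative. Iyer and Bilmes [12] study four problems, for monotone submodular $f,g$ and a family $\mathcal C\subseteq 2^V$:

$$\text{Problem 1: }\min\{f(X)\mid X\in\mathcal C\},\qquad \text{Problem 2: }\min\{f(X)\mid g(X)\ge c\},$$
$$\text{Problem 3: }\max\{g(X)\mid f(X)\le b\},\qquad \text{Problem 4: }\min\{f(X)/g(X)\mid g(X)>0\}.$$

With a general cost $f$, these problems have polynomial hardness factors [12, 22]. Iyer and Bilmes restrict the cost to $f(X)=\sum_{i=1}^k\psi_i(w_i(X))$, with concave $\psi_i$ and modular $w_i$. For constant $k$ they obtain a fully polynomial time approximation scheme (FPTAS) for Problem 1, and constant factors for the others. They ask which other classes of submodular costs admit similar algorithms.

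Their term "low rank" comes from Goyal and Ravi [10], whose notion does not require a sum. This suggests the following class. We write $w(X)=(w_1(X),\dots,w_k(X))$ and compare vectors coordinatewise.

**Definition 1.** A function $f$ has *rank $k$*, with respect to nonnegative modular functions $w_1,\dots,w_k$, if $f(X)=\Psi(w(X))$ for a nondecreasing $\Psi:\mathbb R_+^k\to\mathbb R_+$. We call $\Psi$ the *profile*. Equivalently, $w(X)\le w(Y)$ implies $f(X)\le f(Y)$.

We show that the FPTAS fails on the submodular functions of this class already at rank two. The threshold for Problem 1 is $\gamma_k$, which equals $4/3$ at rank two and $27/19$ at rank three, and tends to $e/(e-1)$. In contrast, the guarantees for Problems 2–4 extend with an arbitrarily small loss.

The threshold is governed by one geometric quantity.

**Definition 2.** The *quasi-concavity gap* $\Gamma(\Psi)\in[1,\infty]$ is the infimum of all $\gamma\ge1$ such that
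$$\min_j\Psi(v_j)\le\gamma\,\Psi\Big(\sum_j\lambda_jv_j\Big)$$
for every finite convex combination of points $v_j\in\mathbb R_+^k$.

Thus $\Gamma(\Psi)=1$ exactly when $\Psi$ is quasi-concave. Call a profile *regular* if it is continuous and satisfies the growth condition used in [10, 12]: for some constant $d$, we have $\Psi(ty)\le t^d\Psi(y)$ for all $t\ge1$. We prove that *every* regular profile has approximation threshold $\Gamma(\Psi)$ (Corollary 11). Two examples follow.

**Noisy-or costs (Cooperative Cuts):** Suppose that choosing $X$ triggers the $i$-th of $k$ independent failures with probability $\min\{w_i(X),1\}$. The probability of at least one failure is a submodular cost, with profile
$$\Psi_k(y)=1-\prod_{i=1}^k\big(1-\min\{y_i,1\}\big).\tag{1}$$
Minimizing it over $s$–$t$ cuts is a cooperative cut problem [13]. We show that no submodular cost of rank $k$ is harder to approximate.

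**Several scenarios (Min-max Cuts):** The profile $\max_iy_i$ gives the min-max $s$–$t$ cut problem with $k$ scenarios. A minimum cut for the summed weights is a $k$-approximation. Under the Small-Set Expansion Hypothesis, we show that this factor is optimal for every fixed $k$.

## 2 Background & Existing Algorithms

The weights $w$ are rational and given explicitly, while $f$, $g$ and $\Psi$ are accessed by evaluation. Knowing $w$ is essential, since the hard functions of [22] have rank two with respect to hidden weights. A *linear oracle* for $\mathcal C$ takes $p\in\mathbb Q_+^V$ and returns a member of $\mathcal C$ minimizing $p(X)$. For cuts, $V$ is the edge set of an undirected graph and $\mathcal C$ is its family of $s$–$t$ cuts.

**Quasi-concave profiles:** The piece-wise linear approximation algorithm (PLA) of [12] approximates the cost by a minimum of affine functions, and calls the oracle on each. More generally, an FPTAS is known for regular quasi-concave profiles [10, 16]. Mittal and Schulz [16] also treat other profiles over polytopes, but the solution may then be fractional.

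**Pareto sets and weighted sums:** For paths and spanning trees, approximate Pareto sets give an FPTAS for every regular profile [18]. For general $\mathcal C$, weighted sums approximate all coordinates of $w$ within $k+\epsilon$ [3]. For $s$–$t$ cuts with two objectives, the known hardness results rule out an FPTAS [2, 18]; see also [5]. We are not aware of an earlier constant factor lower bound in that setting.

We use three known tools. The first is convex decomposition by the ellipsoid method [6, 11].

**Lemma 1.** *Let $A\subseteq V$ and $y\in\mathbb Q_+^k$. Suppose that some $X\in\mathcal C$ with $X\subseteq A$ has $w(X)\le y$. With a linear oracle, one can find in polynomial time $r\le k$ sets $X_1,\dots,X_r\in\mathcal C$ contained in $A$, and a probability vector $\lambda$, such that $\sum_j\lambda_jw(X_j)\le y$.*

*Proof.* Minimize a free variable $\theta$ subject to $\sum_X\lambda_Xw(X)\le y+\theta\mathbf 1$, where $\lambda$ is a distribution on the members of $\mathcal C$ inside $A$. The optimum is at most zero. The dual maximizes $\nu-\pi\cdot y$ over probability vectors $\pi\in\mathbb R^k$, subject to $\nu\le\pi\cdot w(X)$ for all such $X$. The oracle separates these constraints, once elements outside $A$ are given a prohibitive cost.

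The ellipsoid method therefore produces polynomially many sets that support an optimal primal solution. Take an optimal vertex of the primal restricted to these sets. There are $k+1$ constraints besides nonnegativity, and $\theta$ is free, so at most $k$ of the $\lambda_X$ are positive. ∎

If the hypothesis fails, the procedure may return nothing. The second tool is a standard sampling inequality (compare [1, 9]).

**Lemma 2.** *Let $h\ge0$ be monotone submodular, with $h(X_j)\ge m$ for $j=1,\dots,r$. Let $R_j\subseteq X_j$ be independent random sets, where $R_j$ contains each element of $X_j$ with probability at least $p_j$. Then $\mathbb E\,h(\bigcup_jR_j)\ge(1-\prod_j(1-p_j))\,m$.*

*Proof.* Fix a set $S$ and order $X_j$. For $e\in X_j$, let $\Delta_e$ be the gain of $e$ given $S$ and all predecessors of $e$ in $X_j$. Then $h(S\cup R_j)-h(S)\ge\sum_{e\in R_j}\Delta_e$, while $\sum_{e\in X_j}\Delta_e\ge m-h(S)$. Hence
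$$m-\mathbb E\,h(S\cup R_j)\le(1-p_j)(m-h(S)).$$
Iterate over $j$, starting from $S=\emptyset$. ∎

**Small-set expansion:** The Small-Set Expansion Hypothesis (SSEH) [19] states that for every $\zeta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish in a regular graph: some set of volume $\delta$ has edge expansion at most $\zeta$, or all sets of volume $\delta$ have expansion at least $1-\zeta$.

We normalize the edge weights $\omega$ of a graph so that the weighted degrees $\mu(a)$ sum to one, and write $\partial S$ for the edges leaving $S$. The third tool is due to Raghavendra, Steurer and Tulsiani.

**Lemma 3** ([20, Theorem 3.5])**.** *Assume SSEH. For every integer $q\ge2$ and every $\xi\in(0,1/2)$, there is a rational $\beta>0$ such that the following cases are NP-hard to distinguish for a weighted graph $H$.*

- *Yes: the vertices can be partitioned into sets $U_1,\dots,U_q$ with $\mu(U_l)=1/q$ and $\sum_l\omega(\partial U_l)\le\xi\beta$.*
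- *No: every $S$ with $\xi\le\mu(S)\le1-\xi$ has $\omega(\partial S)\ge\beta$.*

In the notation of [20], the sum in the Yes case is at most $\varepsilon+o(\varepsilon)$. Their Gaussian bound in the No case is $\Omega_\xi(\sqrt\varepsilon)$, up to an arbitrarily small additive error. Taking $\varepsilon$ small gives the form above.

## 3 Improved Algorithms for Low-rank Submodular Functions

Our algorithm guesses the weight vector of an optimal set $X^*$ and applies Lemma 1. To analyze it, we sample elements from the resulting sets. Lemma 2 bounds the cost of the sample from below. If the sample has weight at most $w(X^*)$, Definition 1 bounds its cost from above.

The difficulty is that Definition 1 includes no continuity, so the sample may not exceed $w(X^*)$ by any amount. We create the necessary slack by also discarding a few of the heaviest elements of $X^*$.

Fix a rational $\eta\in(0,1/8)$ and let $T=\lceil k/\eta^3\rceil$. For $L\subseteq V$ with $|L|\ge T$, let $\tau_i$ be the $T$-th largest $w_i$-weight in $L$, and define
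$$A(L)=L\cup\{e\in V: w_i(e)\le\tau_i\text{ for all }i\}.$$
For $|L|<T$, put $A(L)=L$.

**Lemma 4.** *Let $|L|\ge T$ and $X_1,\dots,X_r\subseteq A(L)$. Let $\lambda$ be a probability vector, and let $u\in\mathbb R_+^k$ satisfy $\sum_j\lambda_jw(X_j\setminus L)\le(1+\eta)u$. For every monotone submodular $h\ge0$ there is a set $Z$ with*
$$w(Z)\le w(L)+u,\qquad h(Z)\ge\Big(1-\prod_j(1-\lambda_j)-4\eta\Big)\min_jh(X_j).$$

*Proof.* Put $m=\min_jh(X_j)$ and $\kappa=1-\prod_j(1-\lambda_j)$. Replacing $h$ by $\min\{h,m\}$, we may assume $h\le m$.

Form $R_j$ by sampling each element of $X_j\setminus L$ with probability $(1-2\eta)\lambda_j$. Form $D$ by sampling each element of $L$ with probability $\eta$. All choices are independent. Let $R=\bigcup_jR_j$ and $Z=(L\setminus D)\cup R$.

Lemma 2, applied to $h(L\cup\cdot)$, gives
$$\mathbb E\,h(L\cup R)\ge\Big(1-\prod_j(1-\lambda_j+2\eta\lambda_j)\Big)m\ge(\kappa-2\eta)m.$$
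Given $R$, the set $Z$ contains each element of $L\cup R$ with probability at least $1-\eta$. A second application of Lemma 2 yields $\mathbb E\,h(Z)\ge(\kappa-3\eta)m$.

We next bound the weights. Let $L_i$ consist of the $T$ heaviest elements of $L$ under $w_i$, and set
$$Y_i=\sum_jw_i(R_j)-\tau_i|D\cap L_i|.$$
Then $w_i(Z)\le w_i(L)+Y_i$. Every element of $X_j\setminus L$ has $w_i$-weight at most $\tau_i$. So $Y_i=0$ if $\tau_i=0$, and in general
$$\mathbb E\,Y_i\le u_i-\eta(u_i+T\tau_i),\qquad \operatorname{Var}Y_i\le\tau_i(u_i+T\tau_i).$$
For $\tau_i>0$, Chebyshev's inequality gives
$$\Pr[Y_i>u_i]\le\frac{\tau_i}{\eta^2(u_i+T\tau_i)}\le\frac1{\eta^2T}\le\frac\eta k.$$
Thus $w(Z)\le w(L)+u$ with probability at least $1-\eta$. The remaining outcomes contribute at most $\eta m$ to $\mathbb E\,h(Z)$, so some outcome has both properties. ∎

Let $l_i$ be the least positive $w_i$-weight. Let $\mathcal Y_i$ consist of $0$ and the numbers $l_i(1+\eta)^j$, $j\ge0$, up to the first that is at least $w_i(V)$. If $w_i=0$, take $\mathcal Y_i=\{0\}$. For every set $S$, the grid $\mathcal Y=\prod_i\mathcal Y_i$ contains a point $y$ with
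$$w(S)\le y\le(1+\eta)w(S).\tag{2}$$

The *convex decomposition based algorithm* (CDA) runs over all $L$ with $|L|\le kT$ and all $y\in\mathcal Y$. For each pair it applies Lemma 1 to $A(L)$ and $y$, with the weights of the elements of $L$ set to zero. Among all sets produced, it returns one of least cost $f$.

**Theorem 5.** *Fix $k$ and $\epsilon>0$. For a suitable $\eta=\Theta(\epsilon)$, CDA runs in polynomial time and achieves the factor $\gamma_k+\epsilon$ for Problem 1, for every submodular $f$ of rank $k$ and every $\mathcal C$ with a linear oracle.*

*Proof.* There are $n^{O(k^2/\eta^3)}|\mathcal Y|$ calls to Lemma 1, which is polynomial in the input size. Let $X^*$ be optimal. If $|X^*|<T$, the choice $L=X^*$, $y=0$ produces a feasible subset of $X^*$, and this subset is optimal.

Otherwise, let $L$ be the union over $i$ of the $T$ heaviest elements of $X^*$ under $w_i$. Then $X^*\subseteq A(L)$. Put $u=w(X^*\setminus L)$, and choose $y$ by (2) for $S=X^*\setminus L$. Lemma 1 returns $r\le k$ sets that satisfy the hypothesis of Lemma 4. Padding $\lambda$ with zeros, the AM–GM inequality gives $\prod_j(1-\lambda_j)\le(1-1/k)^k$.

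Apply Lemma 4 with $h=f$. The resulting set has $w(Z)\le w(X^*)$, so
$$f(X^*)\ge f(Z)\ge(1/\gamma_k-4\eta)\min_jf(X_j).\qquad∎$$

Lemma 4 also handles the other three problems, and removes the factor $1+\epsilon$ that PLA loses in the cost. We use the result of Kulik, Shachnai and Tamir [14]: a monotone submodular function can be maximized within $1-1/e-\eta$ under a constant number of knapsack constraints, in randomized polynomial time.

**Theorem 6.** *Fix $k$ and $\epsilon>0$, and let $f$ have rank $k$. In randomized polynomial time one can compute a list of sets with the following property. For any $X^*\subseteq V$, with high probability the list contains an $\hat X$ with*
$$f(\hat X)\le f(X^*),\qquad g(\hat X)\ge(1-1/e-\epsilon)\,g(X^*).$$
*Hence Problem 2 can be solved with at most the optimal cost and coverage $(1-1/e-\epsilon)c$. Problem 3 has the factor $1-1/e-\epsilon$ with no budget violation, and Problem 4 has the factor $(1-1/e-\epsilon)^{-1}$.*

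*Proof.* List all sets of size less than $T$. For each pair $(L,y)$ used by CDA, also list the output of [14] for maximizing $g$ subject to $w(X)\le w(L)+y/(1+\eta)$.

If $|X^*|\ge T$, choose $L$ and $y$ as in the previous proof. The budget vector is then at most $w(X^*)$. Apply Lemma 4 with $h=g$, $r=1$, $X_1=X^*$ and $u=y/(1+\eta)$. It shows that some set within the budget has value at least $(1-4\eta)g(X^*)$. Taking $\eta$ small proves the claim. ∎

We now turn to individual profiles. A continuous profile has *diminishing returns* (DR) [4] if
$$\Psi(x+z)-\Psi(x)\ge\Psi(y+z)-\Psi(y)\qquad\text{for all }x\le y\text{ and }z\ge0.$$
Such a profile gives a submodular cost for every $w$. Taking $x=0$ shows that it is subadditive. Taking $y=x+z$ shows that it is concave along nonnegative directions, and so it is regular with $d=1$.

**Lemma 7.** *Every DR profile on $\mathbb R^k_+$ has $\Gamma(\Psi)\le\gamma_k$. The noisy-or profile (1) is DR, and $\Gamma(\Psi_k)=\gamma_k$.*

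*Proof.* Consider a convex combination of points $v_j$ with $\Psi(v_j)\ge m$. By the vertex argument in Lemma 1, it dominates a convex combination of at most $k$ of these points. We may therefore assume that there are at most $k$. For every $x\ge0$, concavity along $v_j$ and monotonicity give
$$\Psi(x+\lambda_jv_j)\ge(1-\lambda_j)\Psi(x)+\lambda_j\Psi(x+v_j)\ge(1-\lambda_j)\Psi(x)+\lambda_jm.$$
Iterating, $\Psi(\sum_j\lambda_jv_j)\ge(1-\prod_j(1-\lambda_j))m\ge m/\gamma_k$.

For $\Psi_k$, the gain from raising $y_i$ by $t$ is
$$\big(\min\{y_i+t,1\}-\min\{y_i,1\}\big)\prod_{l\ne i}\big(1-\min\{y_l,1\}\big).$$
This is nonincreasing in $y$, and DR follows by raising one coordinate at a time. Finally, $\Psi_k$ equals $1$ at each unit vector $e_i$ and $1/\gamma_k$ at their average. ∎

**Theorem 8.** *Let $\mathcal C$ have a linear oracle, and let $\epsilon\in(0,1)$.*

*(a) For a fixed regular profile with $\Gamma(\Psi)<\infty$, Problem 1 has a $(1+\epsilon)\Gamma(\Psi)$-approximation in time polynomial in the input size and $1/\epsilon$.*

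*(b) For DR profiles, it has a $(1+\epsilon)\gamma_k$-approximation in time $(O(1/\epsilon))^k$ times such a polynomial. For fixed $\epsilon$, this is polynomial when $k=O(\log n)$.*

*Proof.* Given any target $x\ge w(X^*)$, Lemma 1 with $A=V$ produces a feasible set of cost at most $\Gamma(\Psi)\Psi(x)$. Let $y\in\mathcal Y$ satisfy (2) for $S=X^*$. Then $\Psi(y)\le(1+\eta)^df(X^*)$, so trying all of $\mathcal Y$ with $\eta=\Theta(\epsilon)$ proves (a).

For (b) we use fewer targets. By subadditivity, $\Psi(y)$ lies between $\max_i\Psi(y_ie_i)$ and $k$ times this maximum. Trying the values $j\,\Psi(ae_i)$, for $1\le i,j\le k$ and $a\in\mathcal Y_i$, we can guess $U$ with $\Psi(y)\le U\le2\Psi(y)$. Put $\delta=\eta U/k$.

Enumerate all nonnegative integers $t_1,\dots,t_k$ with sum at most $k/\eta+k$. There are at most $(e(1/\eta+2))^k$ choices. For each choice, build a target $x$ one coordinate at a time. Writing $x^{i}=(x_1,\dots,x_i,0,\dots,0)$, let $x_i$ be the largest $a\in\mathcal Y_i$ with
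$$\Psi(x^{i-1}+ae_i)-\Psi(x^{i-1})\le t_i\delta.$$

Consider the choice in which each $t_i$ is the least integer that admits $a=y_i$. Inductively $x^{i-1}\ge y^{i-1}$, so DR gives $t_i\delta\le\Psi(y^i)-\Psi(y^{i-1})+\delta$. (If $U=0$, DR shows that $t_i=0$ works.) Summing over $i$ shows that this choice is enumerated. Its target satisfies $x\ge y$ and
$$\Psi(x)\le\Psi(y)+k\delta\le(1+2\eta)(1+\eta)f(X^*).$$
Lemma 7 completes the proof. ∎

Part (a) also follows from the convex Pareto sets of Diakonikolas and Yannakakis [7]; our contribution there is the matching lower bound. The limit $e/(e-1)$ in Lemma 7 is the familiar correlation gap [1], and guessing heavy elements is standard in budgeted optimization [14]. Theorem 5 differs from [10, 12, 16] in assuming no concavity, continuity or growth bound.

## 4 Matching Lower Bounds

Fix a continuous profile $\Psi$ and a factor $1\le\alpha<\Gamma(\Psi)$. By Definition 2, some convex combination $\bar v=\sum_{j=1}^r\lambda_jv_j$ has $\min_j\Psi(v_j)>\alpha\Psi(\bar v)$. Necessarily $r\ge2$. Put $z=\sum_jv_j$. By continuity, we may take all $v_j$ and $\lambda_j>0$ rational, and choose a rational $\eta\in(0,1)$ with
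$$\min_j\Psi\big((1-\eta)v_j\big)>\alpha\,\Psi(\bar v+\eta z).\tag{3}$$
All of these are constants. Our two reductions produce instances of the following kinds.

- **Low:** some $X\in\mathcal C$ has $w(X)\le\bar v+\eta z$.
- **High:** every $X\in\mathcal C$ has $w(X)\ge(1-\eta)v_j$ for some $j$.

By (3), the weight of an $\alpha$-approximate solution to a Low instance dominates none of the vectors $(1-\eta)v_j$. An $\alpha$-approximation therefore distinguishes the two kinds.

### 4.1 Cooperative Cuts

Earlier reductions for two objectives start from minimum bisection [2, 18]. We chain together several copies of a graph, so that a balanced partition of the graph lets a cut mix the vectors $v_j$ in the proportions $\lambda_j$.

**Theorem 9.** *Assume SSEH. For every continuous profile $\Psi$ and every $1\le\alpha<\Gamma(\Psi)$, it is NP-hard to approximate $\min\Psi(w(X))$ within $\alpha$ over the $s$–$t$ cuts of an undirected graph.*

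*Proof.* Let $q$ be a common denominator of the $\lambda_j$, and let $\xi=\eta/r$. Take $H$ and $\beta$ from Lemma 3. The new graph has terminals $s,t$, and a vertex $(a,j)$ for each vertex $a$ of $H$ and each $1\le j<r$. Write $(a,0)=s$ and $(a,r)=t$. There are two types of edges.

- For each $a$ and $1\le j\le r$, a *path edge* joins $(a,j-1)$ to $(a,j)$. Its weight vector is $\mu(a)v_j$.
- For each edge $ab$ of $H$ and $1\le j<r$, a *layer edge* joins $(a,j)$ to $(b,j)$. Its weight vector is $\omega(ab)z/\beta$.

Given a cut $X$, let $S_j$ be the set of $a$ for which $(a,j)$ is on the side of $s$. Then $\mu(S_0)=1$, $\mu(S_r)=0$, and
$$w(X)=\sum_{j=1}^r\mu(S_{j-1}\triangle S_j)\,v_j+\frac z\beta\sum_{j=1}^{r-1}\omega(\partial S_j).\tag{4}$$

In the Yes case, choose $S_0\supseteq S_1\supseteq\dots\supseteq S_r$ to be unions of the parts $U_l$, with $\mu(S_{j-1}\setminus S_j)=\lambda_j$. Each $\omega(\partial S_j)$ is at most $\xi\beta$. By (4), $w(X)\le\bar v+\eta z$, so the instance is Low.

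In the No case, consider any cut. If some $\omega(\partial S_j)\ge\beta$, then $w(X)\ge z\ge v_1$. Otherwise each $\mu(S_j)$ is below $\xi$ or above $1-\xi$. At the first $j$ with $\mu(S_j)<\xi$, we have
$$\mu(S_{j-1}\triangle S_j)\ge1-2\xi\ge1-\eta.$$
By (4), $w(X)\ge(1-\eta)v_j$, so the instance is High. ∎

The hard cost can itself be a sum of concave over modular functions. Take $r=k$, $v_j=e_j$ and $\lambda_j=1/k$. Give the layer edges weight $\omega(ab)/\beta$ in a new coordinate $w_0$ only, and use
$$f(X)=w_0(X)+1-\prod_{i=1}^k(1-w_i(X)).$$
Each of $w_1,\dots,w_k$ is now a probability distribution on edges. So $f-w_0$ is the probability that $X$ contains at least one of $k$ independently drawn edges, which is a coverage function with polynomially many terms. The same proof gives optimum at most $1/\gamma_k+\eta$ in the Yes case, and at least $1-\eta$ in the No case. Thus the FPTAS of [12] does not extend to sums with many terms, even when the sum has rank three.

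### 4.2 General Constraints

For general constraints, SSEH is not needed. We hide a good solution in a Reed–Solomon code, in such a way that list decoding keeps linear minimization easy. The use of list-decodable codes to turn oracle hardness into computational hardness is due to Dobzinski and Vondrák [8].

**Theorem 10.** *Let $\Psi$ be a continuous profile and let $1\le\alpha<\Gamma(\Psi)$.*

*(a) There is a class of constraints with a polynomial time linear oracle over which it is NP-hard to approximate $\min\Psi(w(X))$ within $\alpha$.*

*(b) A randomized algorithm that accesses $\mathcal C$ only through a linear oracle, and achieves the factor $\alpha$ with probability $2/3$, needs $2^{\Omega(\sqrt n)}$ calls.*

*Proof.* Let $\varphi$ be a formula in $N$ variables. Let $M$ be the least integer such that $M\ge4N/\eta^2$ and the numbers $\eta M$ and $\lambda_jM$ are integers. Choose a prime $q\in[2M,4M]$.

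The ground set is the union of the blocks $V_j=\{j\}\times\mathbb F_q^2$ for $j=1,\dots,r$, so $n=\Theta(N^2)$. Each element of $V_j$ has weight vector $v_j/M$. For $a\in\{0,1\}^N$, define
$$P_a(x)=\sum_{i=1}^Na_ix^{i-1},\qquad X_a=\{(j,x,P_a(x)):\ 1\le j\le r,\ 1\le x\le(\lambda_j+\eta)M\}.$$
Let $\mathcal C_\varphi$ consist of all $M$-element subsets of a single block, together with the sets $X_a$ for which $a$ satisfies $\varphi$. An $M$-element subset of $V_j$ has weight $v_j$, while $w(X_a)=\bar v+\eta z$. The instance is therefore Low if $\varphi$ is satisfiable, and High otherwise.

It remains to implement the oracle. Given $p\ge0$, let $B_j$ consist of the $M$ cheapest elements of $V_j$, and put $p_0=\min_jp(B_j)$. Every element outside $\bigcup_jB_j$ costs at least $p_0/M$. If $|X_a\cap B_j|\le\eta M$ for all $j$, then $X_a$ has at least $\sum_j\lambda_jM=M$ such elements, and $p(X_a)\ge p_0$. So we need only examine the polynomials $P_a$ that pass through more than $\eta M$ points of some $B_j$.

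Sudan's algorithm [21] finds these. By linear algebra, compute a nonzero polynomial $Q(x,y)$ that vanishes on the $M$ points of $B_j$, with degree at most $\sqrt{NM}$ in $x$ and at most $\sqrt{M/N}$ in $y$. The polynomial $Q(x,P_a(x))$ has degree at most $2\sqrt{NM}\le\eta M$. For each relevant $a$ it is therefore zero, so $y-P_a(x)$ divides $Q$.

Factoring $Q$ takes time polynomial in $M$ and $q$, and gives at most $\sqrt{M/N}=O(1)$ candidates per block. We test them against $\varphi$, and return the cheapest set among the $B_j$ and the surviving $X_a$. This proves (a).

For (b), let $\varphi$ accept a single uniformly random $a$. The cost does not depend on $a$, and each oracle call evaluates $\varphi$ at $O(1)$ points. Fix the algorithm's random bits. With $C$ calls, its run agrees with its run on an unsatisfiable formula except with probability $O(C2^{-N})$. It must output $X_a$ to succeed, and the sets $X_a$ are distinct. Hence it succeeds with probability $O((C+1)2^{-N})$. ∎

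Combining these bounds with Section 3 gives our main result. We say that a problem has *threshold* $\gamma$ if every factor above $\gamma$ is achievable in polynomial time and every factor in $[1,\gamma)$ is NP-hard.

**Corollary 11.** *Fix $k\ge2$. The following hold for Problem 1 over constraints with a polynomial time linear oracle. Under SSEH, they also hold over undirected $s$–$t$ cuts.*

1. *Submodular costs of rank $k$ have threshold $\gamma_k$.*
2. *Every regular profile has threshold $\Gamma(\Psi)$. Unless $\mathrm P=\mathrm{NP}$, it admits a polynomial time approximation scheme if and only if it is quasi-concave.*
3. *For $1\le p\le\infty$, the profile $\|y\|_p$ has threshold $k^{1-1/p}$.*

*Proof.* The upper bounds are Theorems 5 and 8(a). The lower bounds are Theorems 9 and 10(a), applied in part 1 to the profile $\Psi_k$ of Lemma 7. For part 3, every convex combination satisfies
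$$\min_j\|v_j\|_p\le\min_j\|v_j\|_1\le\|\bar v\|_1\le k^{1-1/p}\|\bar v\|_p,$$
with equality for the average of the unit vectors. ∎

### 4.3 Dependence on the Rank

The exponent of $n$ in Theorem 5 grows with $k$, whereas in Theorem 8(b) it does not. Since $\gamma_k<5/3$, the next result shows that this difference is necessary. Its proof uses the hidden set method of [22].

**Theorem 12.** *Let $k$ be a multiple of $10$. A randomized algorithm that achieves a factor below $5/3$ with probability $2/3$, for all submodular costs of rank $k$, needs $\Omega\big((n/16k)^{k/10}\big)$ evaluations of $f$. This holds even when $w$ is known and $\mathcal C$ is the family of bases of a partition matroid.*

*Proof.* Let $k=10\ell$. Take $5\ell$ groups $V_j$ of $N$ elements each, and let $\mathcal C$ consist of the sets with exactly one element from every group. Each group has two private coordinates of $w$, in which its $i$-th element has weights $(N+i,\,2N-i)$. Write $X_j=X\cap V_j$. For a hidden $O\in\mathcal C$, define
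$$a(X)=\sum_j\min\{|X_j|,2\},\qquad b(X)=|\{j:X_j\not\subseteq O\}|,$$
$$f_O(X)=\min\{a(X),\ 3\ell+b(X),\ 5\ell\}.$$

Both $a$ and $b$ are monotone submodular. The difference $a-b$ counts the groups in which $|X_j|\ge2$ or $X_j=O_j$, and so it is monotone. The minimum of two submodular functions with a monotone difference is submodular [15]. Hence $f_O$ is monotone submodular.

To check the rank, suppose $w(X)\le w(Y)$. The two weights of each element sum to $3N$. So $|X_j|\le|Y_j|$ for all $j$, and $X_j=Y_j$ whenever both are singletons. It follows that $a(X)\le a(Y)$ and $b(X)\le b(Y)$. Thus $f_O$ has rank $k$.

Now $f_O(O)=3\ell$, whereas $f_0=\min\{a,5\ell\}$ equals $5\ell$ throughout $\mathcal C$. If $f_O(X)\ne f_0(X)$, then $b(X)<2\ell$ and $a(X)-b(X)>3\ell$. At most $b(X)$ groups have $|X_j|\ge2$, so more than $\ell$ groups have $X_j=O_j$. For fixed $X$ and uniform $O$, this has probability at most $2^{5\ell}N^{-\ell}$.

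Fix the algorithm's random bits and run it on $f_0$, where it makes $C$ queries. Except with probability $(C+1)(32/N)^\ell$, the function $f_O$ agrees with $f_0$ on all these queries and on the output. The algorithm then fails on $f_O$. Since $N=2n/k$, the bound follows. ∎

## 5 Conclusions

For Problem 1, the approximation scheme of Iyer and Bilmes depends on quasi-concavity as well as on low rank. Among regular profiles, it extends to the quasi-concave ones and to no others, unless $\mathrm P=\mathrm{NP}$. Submodularity alone keeps the factor bounded, and the exact bound at rank $k$ is $\gamma_k$.

Two questions remain. First, the lower bound for cuts assumes SSEH. A recent preprint [17] reports NP-hardness of every constant factor for uniform sparsest cut, but its main theorem does not supply the balanced partition used in Lemma 3. Second, for fixed $\epsilon$ the exponent of $n$ is $O(k^2)$ in Theorem 5 and $\Omega(k)$ in Theorem 12, and we do not know its true order.
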